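# Rock, Paper, Scissors, ... Surprise

Claude

*Autonomous unpublished manuscript*

### The Worst-Case Value of Secret Moves in Repeated Zero-Sum Competition

## Abstract

We ask how much a competitor can gain by keeping new moves secret in a repeated zero-sum game with payoffs in $[-1,1]$. The moves are owned from the start, and the gain is measured above what they would earn if they were public. If using a move discloses its payoffs, a defender with $n$ moves can hold the total gain to $O(\sqrt n)$, however long the game lasts and however many secrets there are. With $k\le n$ secret moves the bound is $O(\min\{k,\sqrt{k\log(en/k)}\})$. These bounds are tight for every sufficiently large balanced game, including the expansions of Rock-Paper-Scissors. In the same games, a defender who retires obsolete moves can be made to concede order $k$, for $k$ up to $n/4$. If using a move discloses only its name and that round's outcome, the worst-case gain rises to $\Theta(nk)$ for $k\le n$.

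## 1 Introduction

A child who has thought of Dynamite does not announce it before the game. She throws it, and the first throw works best because nobody has prepared for it. Militaries and AI developers have the same opportunity, and their rivals must prepare for capabilities that they cannot list. Security studies has long asked when such a capability should be spent or shown [2, 3]. We ask what a whole stockpile of them can be worth.

Lohn [1] models a disruptive technology as a Dynamite move added to Rock-Paper-Scissors. He finds that it earns little, that its value saturates, and that it makes undominated moves unplayable. His competitors know each other's options, and the modest value comes from the opponent's adjustment. That leaves an objection: the real advantage may be collected before the opponent adjusts, and a large arsenal might collect it again and again. We determine how large this advantage can be.

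Existing results do not settle the matter. In general repeated games with private information, the total excess over the long-run value can grow like $\sqrt T$ in $T$ rounds [4, 5]. Multiplicative weights holds our quantity to $O(\sqrt{T\log n})$ [6]. In learning theory it is called Nash regret, and instance-dependent polylogarithmic bounds in $T$ are known when a fixed matrix is observed with noise [7]. Solving the game again after each disclosure gives a bound of $2k$ for $k$ secrets. Each of these bounds grows with the duration or with the arsenal.

The closest work applies when the value of the full game is announced in advance. Each disclosed move then rules out a half-space of defenses, as in the cutting-plane game of Gollapudi et al. [8]. For that game and its inverse-optimization form, duration-free Euclidean bounds were recently improved to linear in the dimension [9] and then to its square root [10, 11]. The latter scale to $O(n)$ for mixed strategies. Chasing nested convex bodies in $\ell_1$ gives $O(\sqrt n\log n)$ [12], and recent multiscale methods sharpen the chasing bounds [13]. For an announced value, the square-root order is therefore already known up to at most a logarithm.

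A defender facing secret moves does not know the value. A disclosure rules out no defense, because something worse may still be hidden. Sarkar and Chakrabartty [14] study a related problem with an unknown final optimum, in which the learner is charged for movement. Our contribution is a tight, duration-free bound with the value unknown, for every number of secrets and every large balanced game.

### 1.1 Summary of Results

The defender has $n$ moves, and the holder owns up to $k$ secret moves from the start. We call the holder's total winnings above the value of the full game its *surprise*. The upper bounds hold for any game. The lower bounds hold for every balanced game with $n$ sufficiently large.

- If a move's payoffs are disclosed on first use, the worst-case surprise has order $\min\{k,\sqrt{k\log(en/k)}\}$ for $k\le n$ and order $\sqrt n$ for all larger $k$.
  - One defense achieves this without knowing the duration, the number of secrets, or the value.
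- Obsolete moves are needed for that defense. A defender who plays only moves in the current equilibrium support can be made to concede order $k$.
  - This holds up to $k=n/4$ with win-lose-draw moves, and up to exponentially large $k$ with fractional payoffs.
- If only a move's name and the round's outcome are disclosed, the worst-case surprise has order $nk$ for $k\le n$.
- If both competitors have secret arsenals of at most $n$ moves, disclosed on use, secrecy shifts the total value by $O(\sqrt n)$ under any prior.

## 2 Dynamite in Disguise

### 2.1 Three Moves and One Secret

Suppose that Dynamite beats Rock and Paper and loses to Scissors. Public, exclusive access to it is worth $1/9$ per round [1]. Suppose the defender knows what Dynamite does but not whether the holder has it.

A defender who plays uniformly until Dynamite appears concedes $1/3$ on that throw, a surprise of $2/9$. The defender can instead shift probability $\delta$ from Rock to Scissors. Dynamite then earns $1/3-2\delta$, and the best ordinary move earns $\delta$. Table 1 uses $\delta=5/81$ in round one, $3/81$ in round two, and zero afterward. Both defenders switch to the new equilibrium once they see Dynamite.

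**Table 1.** The holder's greatest total surprise against two defenses.

| Dynamite first used | Uniform defender | Hedging defender |
|---|---|---|
| Round 1 | 18/81 | 8/81 |
| Round 2 | 9/81 | 8/81 |
| Round 3 | 0 | 8/81 |
| Holder has none | 0 | 8/81 |

Hedging costs something when there is no secret, so it cannot continue forever. It need not, because a holder who waits gives up the value of the unused move. The general problem is to balance these two costs when the defender has no list of possible secrets.

### 2.2 Defining Surprise

The defender's mixed strategies form the simplex $\Delta_n$. A holder's move is a vector $d\in[-1,1]^n$ listing the holder's payoffs against the defender's moves. A *win-lose-draw* move has entries in $\{1,-1,0\}$. The holder's nonempty arsenal $\mathcal A$ consists of a public set $\mathcal B$ and at most $k$ secret moves. Its value is

$$v=\min_{x\in\Delta_n}\ \sup_{d\in\mathcal A}\ d\cdot x .$$

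In round $t$ the defender draws a move from some $x_t\in\Delta_n$ and the holder plays some $d_t\in\mathcal A$. The holder may know the defender's strategy and all past play, but not the current draw. Except in Section 5, the defender then learns the whole vector $d_t$. The surprise after $T$ rounds is

$$\mathbb E\sum_{t=1}^T\,(d_t\cdot x_t-v). \tag{1}$$

Let $S(\mathcal B,k)$ be the infimum, over defender strategies, of the supremum of (1) over arsenals, holder strategies and $T$.

The public game is *balanced* if $\mathcal B$ has $n$ moves and the entries of each sum to zero. Rock-Paper-Scissors is balanced, as are the one-to-one and many-to-many expansions in [1]. Throughout, $c$, $C$ and $n_0$ denote positive absolute constants, and logarithms are natural.

## 3 Surprise in Expanded Competitions

### 3.1 A Ceiling on Secrecy

For $k\ge1$, define

$$\varphi(n,k)=\begin{cases}\min\{k,\ \sqrt{k\log(en/k)}\}, & k\le n,\\ \sqrt n, & k>n.\end{cases}$$

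**Theorem 1.**

(a) *For every $n$ and every public set $\mathcal B$, possibly empty, there is one defender strategy with the following property. For every $1\le k\le\infty$, every arsenal with at most $k$ secret moves, every $T$, and every sequence $d_1,\dots,d_T$ from that arsenal,*

$$\sum_{t=1}^T(d_t\cdot x_t-v)\le C\varphi(n,k).$$

(b) *If $\mathcal B$ is balanced and $n\ge n_0$, then $S(\mathcal B,k)\ge c\,\varphi(n,k)$ for every $k\ge1$. This holds even if every secret move is a win-lose-draw move that loses to exactly one opposing move.*

We prove part (a) in Appendix A and part (b) in Appendix B.

The first $\log n$ or so secrets can each earn a constant fraction of a win. Returns then diminish. Once there are about $n$ secrets, further ones change the worst case by at most a constant factor. The ceiling is set by the defender's number of options.

### 3.2 How the Defender Plays

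The defender keeps a probability distribution over hypotheses of the form "strategy $x$ holds the opponent to level $\ell$," and plays the average strategy. Disclosed moves do eliminate such hypotheses. The distribution maximizes a bounded reward for diversity, minus a charge proportional to $t$ times its average level. The growing charge makes the defender hedge less as time passes, as in Table 1.

The reward is designed so that a payoff above the predicted level lowers the maximum by a proportional amount. Large shocks are paid for by entropy, and small shocks by a volume argument.

## 4 Obsolete but Indispensable

Lohn treats a move outside the equilibrium support as obsolete [1]. Call the public moves together with the disclosed ones the *known game*. A defender *retires obsolete moves* if, in each round, it plays only moves that appear in some optimal strategy of the known game. It may mix those moves in any way, and it may bring a move back as soon as the move reenters the support.

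**Theorem 2.** *Let $\mathcal B$ be balanced with $n\ge n_0$, and suppose that the defender retires obsolete moves.*

(a) *For $3\le k\le n/4$, the holder can obtain surprise at least $k/3-4$ using $k$ secret win-lose-draw moves that each lose to at most one opposing move.*

(b) *For $2\le k\le e^{cn}$, the holder can obtain surprise at least $\lfloor k/2\rfloor/4$ using at most $k$ secret moves with fractional payoffs.*

The proof is in Appendix C. In part (a), each new Dynamite defeats everything that its predecessors left playable. Part (b) is a relative of the known slow behavior of Kelley's cutting-plane method [16].

With $n/4$ secrets, retirement costs order $n$, while the best defense costs order $\sqrt n$. Any defense that achieves Theorem 1 in a large balanced game must therefore sometimes play moves that the current equilibrium excludes.

## 5 Seen but Not Understood

Watching a new system win once may say little about what else it can do. Suppose that the defender learns only the name of the holder's move and the payoff of that round. Define $S_{\rm hid}(\mathcal B,k)$ as before, with this weaker feedback.

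**Theorem 3.** *If $\mathcal B$ is balanced, $n\ge n_0$ and $1\le k\le n$, then*

$$c\,nk\le S_{\rm hid}(\mathcal B,k)\le 2nk .$$

*The lower bound uses win-lose-draw moves that each lose to at most six opposing moves, and a duration that may be exponential in $k$.*

The proof is in Appendix C. An arsenal of $n$ secrets yields order $\sqrt n$ if each is understood when seen, and order $n^2$ if its weaknesses must be found by trial.

## 6 Secret Dynamite vs Secret Dynamite

Now let both competitors have secrets. Fix a known finite payoff matrix with entries in $[-1,1]$. A nonempty set of rows and a nonempty set of columns are drawn from a common prior, possibly with correlation. Each competitor learns only its own set and must play from it. Moves are observed. Let $v$ be the value of the drawn submatrix, and let $V_T$ be the value of the $T$-round game with summed payoffs.

**Corollary 4.** *If both sets always have at most $n$ moves, then $|V_T-T\,\mathbb E v|\le C\sqrt n$ for every prior and every $T$.*

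*Proof.* Either competitor can apply Theorem 1(a) to its own moves, with $\mathcal B$ empty. The row player thereby guarantees at least $T\,\mathbb Ev-C\sqrt n$. The column player concedes at most $T\,\mathbb Ev+C\sqrt n$. ∎

The bound does not depend on the size of the surrounding matrix or on the number of possible arsenals.

## 7 Conclusions

When new moves are understood on first use, secrecy adds at most order $\sqrt n$ to their value over an entire competition. Equilibrium comparisons such as Lohn's therefore predict average winnings to within $O(\sqrt n/T)$, even if the defender starts with no knowledge of the new technology.

The defender's protection depends on two things. It must be willing to use options that the current equilibrium discards, and it must be able to learn what a new capability does without testing every response in play. Theorems 2 and 3 show the cost of losing either one.

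The model has limits. The bounds are worst-case, and we have not optimized the constants. The arsenal is fixed at the start, so a move invented partway through is counted as if it had been withheld. We give no efficient implementation of the defense, and we have not determined $S_{\rm hid}$ when $k$ is much larger than $n$.

## Appendix A. A Defense Against Every Arsenal

We prove Theorem 1(a). Centroids of log-concave measures are used in [12], potentials summed over scales in [10, 13], and potentials that include accumulated cost in [15]. The two lemmas below are designed to remain usable when an arbitrary concave term is added to the objective. That lets one strategy serve all scales while also paying the growing charge on its level.

Write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$, and write $\bar\mu$ for the mean of a probability law $\mu$.

### A.1 Large Shocks

**Lemma 5.** *For $0<\varepsilon\le1$ there is a concave, weakly continuous function $\Psi$ on the laws on $\Delta_N$ with*

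$$0\le\Psi\le C\varepsilon^{-1}\log(2+N\varepsilon^2) \tag{2}$$

*and with the following property. If $a\in[-1,1]^N$, $a\cdot\bar\mu=-r$, and $\mu'$ is supported on $\{z:a\cdot z\ge0\}$, then*

$$\Psi\Big(\frac{\mu+\mu'}2\Big)-\frac{\Psi(\mu)+\Psi(\mu')}2\ \ge\ r-\frac\varepsilon2 . \tag{3}$$

*Proof.* Let $i$ range over the nonnegative integers for which $\lambda_i=2^{i-2}\varepsilon$ is at most $1$. Put

$$\delta_i=4^{-i}/8,\qquad m_i=\lceil 8\lambda_i^{-2}\log(1/\delta_i)\rceil .$$

Draw $X\sim\mu$, and then draw $m_i$ independent indices from the probability vector $X$. Let $Y_i\in\Delta_N$ be their vector of empirical frequencies. Let $H_i(\mu)$ be the Shannon entropy of the finitely-valued random variable $Y_i$. Define

$$\Psi=16\sum_i\lambda_iH_i .$$

The law of $Y_i$ is linear and weakly continuous in $\mu$, so $\Psi$ is concave and continuous.

The variable $Y_i$ takes at most $\binom{N+m_i-1}{m_i}\le(e(1+N/m_i))^{m_i}$ values. Also $\lambda_i^{-2}\le m_i\le C(i+1)\lambda_i^{-2}$, so $1+N/m_i\le4^i(1+N\varepsilon^2)$. Hence

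$$\lambda_iH_i\le C(i+1)^22^{-i}\varepsilon^{-1}\log(2+N\varepsilon^2),$$

and summing gives (2).

For (3), let $p_i=\mu(a\cdot X\le-\lambda_i)$. Every $w\in[0,1]$ satisfies $w\le\lambda_0+\sum_i\lambda_i\mathbf 1\{w\ge\lambda_i\}$. Applying this to $(a\cdot X)_-$, whose mean under $\mu$ is at least $r$, gives

$$\sum_i\lambda_ip_i\ge r-\varepsilon/4 .$$

Given $X$, the quantity $a\cdot Y_i$ is an average of $m_i$ independent variables in $[-1,1]$ with mean $a\cdot X$. By Hoeffding's inequality, the event $E_i=\{a\cdot Y_i\le-\lambda_i/2\}$ has probability at most $\delta_i$ under $\mu'$. Under $\mu$ it has probability at least $(1-\delta_i)p_i\ge p_i/2$.

Suppose a value of $Y_i$ has probabilities $q$ and $q'$ under the two laws, not both zero. The function $-u\log u$ has second derivative $-1/u$. This value therefore contributes at least

$$\frac{(q-q')^2}{8\max(q,q')}\ge\frac{(q-2q')_+}{8}$$

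to the midpoint gap of $H_i$. Summing over the values in $E_i$ shows that this gap is at least $(p_i-4\delta_i)/16$. Since $4\sum_i\lambda_i\delta_i\le\varepsilon/4$, inequality (3) follows. ∎

### A.2 Small Shocks

We use two standard facts. A positive integrable log-concave function on $\mathbb R^N$ is at most $Ae^{-\beta|y|}$ for some $A,\beta>0$ [17, Lemma 2.2.1]. A log-concave probability density gives mass at least $1/e$ to every closed half-space containing its mean [18, Lemma 5.12].

For a positive integrable log-concave $f$ on $\mathbb R^N$, define

$$\Lambda_f(\theta)=\log\int e^{\theta\cdot y}f(y)\,dy,\qquad I_f(z)=\sup_\theta\,\{\theta\cdot z-\Lambda_f(\theta)\}.$$

Jensen's inequality gives, for a probability density $\rho$ with mean $z$,

$$I_f(z)\le\int\rho\log(\rho/f). \tag{4}$$

**Lemma 6.** *The function $I_f$ is finite, convex and differentiable on $\mathbb R^N$. Suppose $a\cdot z\le-s<0$, and set*

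$$\tilde f(y)=f(y)\exp\Big(\frac18-\frac{(a\cdot y)_-}{s}\Big). \tag{5}$$

*Then $\tilde f$ is positive, integrable and log-concave, and for every $z'$,*

$$I_{\tilde f}(z')\ge I_f(z)+\nabla I_f(z)\cdot(z'-z)+\tfrac18 .$$

*Proof.* Convexity of $I_f$ and the three properties of $\tilde f$ are immediate. Finiteness follows from (4) with $\rho$ uniform on a ball around $z$.

The function $\Lambda_f$ is convex and lower semicontinuous, so the subgradients of $I_f$ at $z$ are exactly the $\theta$ that attain the supremum. One exists because $I_f$ is finite everywhere. It is unique because $\Lambda_f$ is strictly convex where finite. Thus $I_f$ is differentiable.

Let $\theta=\nabla I_f(z)$. The first standard fact, applied to $e^{\theta\cdot y}f(y)$, shows that $\Lambda_f$ is finite near $\theta$. Therefore $\nabla\Lambda_f(\theta)=z$. In other words, the log-concave density proportional to $e^{\theta\cdot y}f(y)$ has mean $z$.

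By the second fact, this density gives mass at least $1/e$ to $\{a\cdot y\le-s\}$. On that set $(a\cdot y)_-/s\ge1$, so

$$\Lambda_{\tilde f}(\theta)-\Lambda_f(\theta)\le\tfrac18+\log\big(1-e^{-1}(1-e^{-1})\big)\le-\tfrac18 .$$

Substituting this into $I_{\tilde f}(z')\ge\theta\cdot z'-\Lambda_{\tilde f}(\theta)$ proves the claim. ∎

### A.3 Any Number of Secrets

Let $N=n+2$. Encode a strategy $x\in\Delta_n$ with a level $\ell\in[-1,1]$, and a holder's move $d$, as

$$z(x,\ell)=\Big(\frac x2,\frac{1+\ell}4,\frac{1-\ell}4\Big)\in\Delta_N,\qquad a(d)=(-d,1,-1)\in[-1,1]^N.$$

Then $a(d)\cdot z(x,\ell)=(\ell-d\cdot x)/2$, and the level is a linear function $\ell(z)$.

Let $K_t$ be the set of points $z(x,\ell)$ with $a(d)\cdot z\ge0$ for every $d\in\mathcal B\cup\{d_1,\dots,d_t\}$. These sets are compact, convex and nested. They all contain $z^*=z(x^*,v)$, where $x^*$ is optimal against the full arsenal.

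Take $\varepsilon=N^{-1/2}$ in Lemma 5, so that $0\le\Psi\le C\sqrt N$. For each $j\ge1$, let $s_j=2^{-j}\varepsilon$ and maintain a function $f_j$. Initially each $f_j$ is the probability density

$$\pi(y)=(N/2)^Ne^{-N\|y\|_1}.$$

Using the functions as they stand after round $t$, define

$$Q_t=16\sum_{j\ge1}s_jI_{f_j},\qquad \Phi_t(\tau)=\max_{\mu\text{ on }K_t}\Big\{\Psi(\mu)-Q_t(\bar\mu)-\frac\tau2\,\ell(\bar\mu)\Big\}.$$

Only finitely many $f_j$ will differ from $\pi$ at any time. Thus $Q_t$ is finite and convex, and the maximum exists by weak compactness.

**The strategy.** In round $t$:

1. Choose a maximizer $\mu_t$ for $\Phi_{t-1}(t)$. Write its mean as $z_t=z(x_t,\ell_t)$, and play $x_t$.
2. Observe $d_t$ and compute the shock $r_t=-a(d_t)\cdot z_t=(d_t\cdot x_t-\ell_t)/2$.
3. If $0<r_t<\varepsilon$, find the $j$ with $s_j\le r_t<2s_j$. Update $f_j$ by (5) with $a=a(d_t)$ and $s=s_j$. Make no other updates.

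**Each shock is paid for.** We claim that

$$\Phi_t(t)\le\Phi_{t-1}(t)-r_t . \tag{6}$$

Let $G$ be the concave objective that $\mu_t$ maximizes. Let $\mu$ be any law on $K_t\subseteq K_{t-1}$.

If $r_t\le0$, the objective is unchanged and the feasible set has not grown, so (6) holds.

If $r_t\ge\varepsilon$, the objective is again unchanged. Optimality, Lemma 5 and the concavity of $G-\Psi$ give

$$G(\mu_t)\ge G\Big(\frac{\mu_t+\mu}2\Big)\ge\frac{G(\mu_t)+G(\mu)}2+\frac{r_t}2 .$$

Hence $G(\mu)\le G(\mu_t)-r_t$, which gives (6).

If $0<r_t<\varepsilon$, let $f$ be $f_j$ before its update. Write $G(\mu)=F(\mu)-16s_jI_f(\bar\mu)$, where $F$ is concave. Optimality along the segment from $\mu_t$ to $\mu$ gives

$$F(\mu)-F(\mu_t)\le16s_j\nabla I_f(z_t)\cdot(\bar\mu-z_t).$$

Combining this with Lemma 6, the new objective satisfies

$$F(\mu)-16s_jI_{\tilde f}(\bar\mu)\le G(\mu_t)-2s_j\le G(\mu_t)-r_t .$$

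This proves (6).

**Summing over time.** Evaluating at $\mu_t$ shows that $\Phi_{t-1}(t)\le\Phi_{t-1}(t-1)-\ell_t/2$. Since $\ell_t/2+r_t=d_t\cdot x_t/2$, inequality (6) telescopes to

$$\Phi_T(T)\le\Phi_0(0)-\frac12\sum_{t=1}^Td_t\cdot x_t .$$

Taking $\theta=0$ shows that $I_\pi\ge0$, so $\Phi_0(0)\le\max\Psi$. The point mass at $z^*$ shows that $\Phi_T(T)\ge-Q_T(z^*)-Tv/2$. Therefore

$$\sum_{t=1}^T(d_t\cdot x_t-v)\le2\max\Psi+2Q_T(z^*). \tag{7}$$

**Bounding $Q_T(z^*)$.** Fix $j$ and let $\beta=2^{-j-3}/N$. Let $\rho$ be the density of $Y=z^*+\beta\xi$, where the coordinates of $\xi$ are independent with density $e^{-|u|}/2$.

Every vector $a$ used in an update satisfies $a\cdot z^*\ge0$. The variable $a\cdot\xi$ is symmetric with variance at most $2N$. Hence

$$\mathbb E(a\cdot Y)_-\le\beta\,\mathbb E(a\cdot\xi)_-\le\beta\sqrt N=s_j/8 .$$

No update therefore increases $\int\rho\log(\rho/f_j)$. By (4), and since $\mathbb E\|Y\|_1\le1+N\beta$,

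$$I_{f_j}(z^*)\le\int\rho\log\frac\rho\pi=-N\log(eN\beta)+N\,\mathbb E\|Y\|_1\le N\Big(\log\frac1{N\beta}+N\beta\Big)\le N(j+3).$$

It follows that $Q_T(z^*)\le16\sqrt N\sum_{j\ge1}2^{-j}(j+3)=80\sqrt N$. By (7), the total is at most $C\sqrt n$ for every arsenal and every $T$.

### A.4 Few Secrets

First suppose that at most $k\le n$ new moves will appear and that the defender knows $k$.

If $k\le\log(en/k)$, play an optimal strategy of the known game, or any strategy if no move is known. A known move earns at most $v$ and a new move earns at most $v+2$. The total is at most $2k=2\varphi(n,k)$.

Otherwise, run the strategy of A.3 with $Q_t\equiv0$, no updates, and $\varepsilon=\sqrt{\log(en/k)/k}$. Inequality (6) still holds unless $0<r_t<\varepsilon$, and then it fails by at most $\varepsilon$. Because $z_t\in K_{t-1}$, a positive shock requires a new move, so there are at most $k$ failures. By (2), the total is at most

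$$2\max\Psi+2k\varepsilon\le C\sqrt{k\log(en/k)} .$$

When $k$ is unknown, use epochs $i=0,1,2,\dots$. Epoch $i$ restarts the strategy with parameter $2^i$, treats all moves already seen as public, and ends once $2^i$ further new moves have appeared. As soon as $2^i\ge n$, use the strategy of A.3 forever. Each epoch contributes at most $C\varphi(n,2^i)$, measured against the same $v$.

If the last epoch reached is $h\ge1$, then $2^{h-1}\le\min(k,n)$. The function $\varphi(n,\cdot)$ is nondecreasing and at most doubles when its argument doubles. Also, for $1\le2^{-i}u\le u\le n$,

$$\varphi(n,2^{-i}u)\le\sqrt{(i+1)2^{-i}}\ \varphi(n,u).$$

The contributions therefore sum to at most $C\varphi(n,2^{h-1})\le C\varphi(n,k)$. The case $h=0$ is immediate. This proves Theorem 1(a). ∎

## Appendix B. Random Dynamite in a Balanced Game

We prove Theorem 1(b). The scale that appears is familiar from random polytopes [19]. To handle an arbitrary balanced public game, we argue directly, using the sampling of sparse strategies from [20].

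First suppose that $\kappa=n/k$ is at least a large constant $\kappa_0$. Put

$$\gamma=\min\Big\{\frac12,\sqrt{\frac{\log\kappa}{8k}}\Big\}\ge\frac1{2\sqrt k},\qquad v_0=\frac12-\frac\gamma4,$$

$$p=48^{-2}\kappa^{-1/8},\qquad m=\lfloor4096k/p^2\rfloor+1 .$$

Give the holder $k$ secret moves whose entries are independent and uniform on $\{0,1\}$. We show that $v<v_0$ with high probability.

**Reduction to sparse mixtures.** For a multiset of $m$ of the holder's move labels, let $g$ be the average of those moves and put

$$F=\frac1n\sum_{i=1}^n(v_0-g_i)_+ .$$

If $v\ge v_0$, the minimax theorem gives a mixture that earns at least $v_0$ against every defender move. Sampling $m$ moves from it gives each $g_i$ mean at least $v_0$ and variance at most $1/m$. Some multiset then has $F\le m^{-1/2}$.

**One multiset.** Fix a multiset. Write $g_i=b_i+w\cdot D_i$, where $D_i\in\{0,1\}^k$ lists the secret moves' payoffs against move $i$. Here $\sum_ib_i=0$, $w\ge0$ and $\|w\|_1\le1$. Let $\sigma=\|w\|_2$. The $D_i$ are identically distributed, so convexity gives

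$$\mathbb EF\ge\mathbb E(v_0-w\cdot D_1)_+ .$$

If $\sigma=0$, then $F\ge v_0>m^{-1/2}$ always. Assume $\sigma>0$.

Let $\mathbb P'$ make the entries of $D_1$ independent Bernoulli variables with mean $q=(1-\gamma)/2$, and put $\zeta=w\cdot D_1-q\|w\|_1$. Since $q(1-q)\ge3/16$,

$$\mathbb E'\zeta^2\ge3\sigma^2/16,\qquad\mathbb E'\zeta^4\le3(\mathbb E'\zeta^2)^2 .$$

Hölder's inequality gives $\mathbb E'\zeta_-=\frac12\mathbb E'|\zeta|\ge\sqrt{\mathbb E'\zeta^2/12}\ge\sigma/8$. The Paley–Zygmund inequality then gives $\mathbb P'(\zeta\le-\sigma/16)\ge1/48$.

The likelihood ratio $d\mathbb P'/d\mathbb P$ has second moment $(1+\gamma^2)^k\le\kappa^{1/8}$ under $\mathbb P$. By Cauchy–Schwarz, $\mathbb P(\zeta\le-\sigma/16)\ge p$. On that event $v_0-w\cdot D_1\ge\gamma/4+\sigma/16$. Hence

$$\mathbb EF\ge p(\gamma+\sigma)/16>2m^{-1/2}.$$

Changing one entry of secret move $j$ changes $F$ by at most $w_j/n$. The squares of these bounds sum to $\sigma^2/n$. The bounded differences inequality gives

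$$\mathbb P(F\le m^{-1/2})\le\mathbb P(F\le\mathbb EF/2)\le e^{-np^2/512}.$$

**All multisets.** There are at most $\binom{2n+m}{m}\le(3e\kappa)^m$ multisets. For $\kappa_0$ large,

$$\mathbb P(v\ge v_0)\le\exp\big(Ck\kappa^{1/4}\log(3e\kappa)-ck\kappa^{3/4}\big)\le e^{-3k}\le\gamma/8 .$$

Thus $\mathbb Ev\le1/2-\gamma/8$.

**The attack.** Independently in each secret move, change one uniformly random entry to $-1$. This cannot increase $v$, and each move now loses to exactly one opposing move. The holder plays the $k$ moves in order.

Each move is independent of everything the defender has seen, so it earns $1/2-3/(2n)$ on average against any defense. For $\kappa_0$ large, the surprise averaged over arsenals is at least

$$k\Big(\frac\gamma8-\frac3{2n}\Big)\ge\frac{k\gamma}{16}\ge c\,\varphi(n,k).$$

Against each defender strategy, some arsenal achieves at least this average.

If $n/k<\kappa_0$, use only $\lfloor n/\kappa_0\rfloor$ secrets. For $n\ge\kappa_0$ this gives at least $c\sqrt n\ge c\,\varphi(n,k)$. ∎

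## Appendix C. Ladders of Dynamite

### C.1 Making Room in a Balanced Game

Let $\mathcal B$ be balanced and $n\ge n_0$. There are sets $U_1,U_2,\dots$ of defender moves, $\lfloor e^{cn}\rfloor+3$ in all, such that $U_1,U_2,U_3$ partition the moves and, for all $b\in\mathcal B$ and $i\ne j$,

$$|U_j|\ge0.3n,\qquad |U_i\cap U_j|\le0.15n,\qquad b\cdot u_j\le0.1 . \tag{8}$$

Here $u_j$ is the uniform strategy on $U_j$.

To see this, take a uniformly random three-way partition. Choose the other sets independently, including each move with probability $1/3$. A set has expected size $n/3$, an intersection has expected size at most $n/9$, and $\sum_{i\in U_j}b_i$ has mean zero. By Hoeffding's inequality, each condition fails with probability at most $3e^{-c'n}$ for an absolute $c'>0$. A union bound applies if $c$ is small.

Call $L=U_3$ the *ladder*. For $i=1,2$, let $h_i$ be the move that draws against $U_i$ and defeats everything else. A *ladder move* is a move that defeats all of $U_1\cup U_2$.

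**Lemma 7.** *Let an arsenal consist of $\mathcal B$, $h_1$, $h_2$ and some ladder moves. Suppose a strategy $y$ supported on $L$ holds each of those ladder moves to at most $-\eta$, where $0<\eta\le1$. Then the value lies between $1/2$ and $2/3-\eta/15$.*

*Proof.* An even mixture of $h_1$ and $h_2$ earns at least $1/2$. For the upper bound, let $\delta=\eta/15$ and play

$$(1/3+\delta)(u_1+u_2)+(1/3-2\delta)y .$$

Each $h_i$ earns $2/3-\delta$. Each ladder move earns at most $2/3+2\delta-\eta/5=2/3-\delta$. Each public move earns at most $1/3+0.1$. ∎

### C.2 Retiring Obsolete Moves

*Proof of Theorem 2(a).* Number the moves of $L$ as $1,2,\dots$. Let $g_j$ be the ladder move that defeats moves $1,\dots,j$, loses to move $j+1$, and draws against the rest of $L$. The holder plays $h_1,h_2,g_1,\dots,g_{k-2}$ in order.

Consider the known game after $g_j$ appears, and call its value $v_j$. Let $y$ give weight proportional to $2^l$ to each move $l\le j+1$. Then $g_i\cdot y<0$ for every $i\le j$, because $2+\dots+2^i<2^{i+1}$. Lemma 7 gives $1/2\le v_j<2/3$.

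We claim that no optimal strategy uses a move of $L$ numbered above $j+1$. Suppose that one does. To hold $h_1$ and $h_2$ below $2/3$, it must put mass less than $1/3$ on $L$. Modify it in three steps:

1. Redistribute the mass above $j+1$ according to $y$. Every $g_i$ with $i\le j$ now earns strictly less than $v_j$, and the earnings of $h_1,h_2$ are unchanged.
2. Spread the mass within each of $U_1$ and $U_2$ uniformly. No disclosed move is affected.
3. Transfer a sufficiently small mass from $L$ to $(u_1+u_2)/2$. Now $h_1$ and $h_2$ also earn strictly less than $v_j$.

Public moves earn at most $1/3+0.1<v_j$ against the result. Every known move therefore earns less than $v_j$, a contradiction.

The claim shows that $g_{j+1}$ defeats every move the defender is willing to play. The holder earns at least $-1$ in total over the first three rounds and wins the remaining $k-3$. Since $v<2/3$, the surprise is at least $k/3-4$. ∎

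*Proof of Theorem 2(b).* Let $J=\lfloor k/2\rfloor$ and $\delta=1/(8(2J+1))$. For $j\le J$, let $f_j$ pay $1/2+2j\delta$ on $U_j$ and $1/2+(2j+1)\delta$ elsewhere. Let $g_j$ pay $1$ on $U_j$ and $0$ elsewhere. The holder plays $f_1,g_1,\dots,f_J,g_J$.

Just after $f_j$ appears, (8) shows that $u_j$ holds every known move to $1/2+2j\delta$. Any strategy with mass outside $U_j$ concedes more than that to $f_j$. The defender therefore plays within $U_j$, and $g_j$ earns $1$.

The strategy $u_{J+1}$ shows that $v\le5/8$. Each pair of rounds thus contributes surprise at least $1/2+1-5/4=1/4$. ∎

### C.3 Hidden Capabilities

*Proof of the upper bound in Theorem 3.* This is the optimism argument of R-max [21]. The defender replaces every unobserved entry by $-1$ and plays optimally in the resulting game, whose value is at most $v$. In any round, $d_t\cdot x_t-v$ is at most twice the probability of observing a new entry. There are at most $nk$ entries to observe, so the surprise is at most $2nk$. ∎

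*Proof of the lower bound.* In both constructions below, the attack lasts a bounded number of rounds. Afterward the holder plays an optimal mixture until a fixed final round, which cannot reduce the expected surprise.

For $k<8$, use one Dynamite that loses to a uniformly random move and defeats all others. Mixing that move with the uniform strategy, with weights $1/3$ and $2/3$, shows that $v\le1/3$. The holder plays Dynamite until it loses or $n$ rounds pass. It wins at least $(n-1)/2$ times on average, so the surprise is at least $(n-1)/3-4/3\ge c\,nk$.

For $8\le k\le n$, let $J=\min\{\lfloor(k-2)/6\rfloor,\lfloor n/50\rfloor\}\ge ck$. Choose disjoint six-element sets $A_0,\dots,A_J\subset L$ uniformly at random. For $1\le l\le J$ and $a\in A_{l-1}$, let $g_{l,a}$ be the ladder move that

- loses to the six moves of $A_l$,
- draws against every move of $A_0\cup\dots\cup A_{l-1}$ other than $a$, and
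- defeats everything else, including $a$.

The secret moves are these $6J$ moves together with $h_1$ and $h_2$.

Let $y$ spread mass proportional to $3^{-l}$ evenly over $A_l$, for $0\le l\le J$. Before normalization,

$$g_{l,a}\cdot y=\frac{3^{-(l-1)}}6-3^{-l}+\sum_{i=l+1}^J3^{-i}=-\frac{3^{-J}}2 .$$

By Lemma 7, $v\le2/3-\varepsilon$ for some $\varepsilon>0$ that depends only on $J$.

The attack has phases $j=1,\dots,J$. In each round of phase $j$, the holder plays $h_1$ and $h_2$ with probability $1/3$ each. The remaining $1/3$ is divided among the $g_{l,a}$ with $l\le j$, in proportion to $6^l$. The phase ends when the defender plays a move of $A_j$, which we call a *hit*, or after $\lceil n/\varepsilon\rceil$ rounds.

Call the moves of $L$ outside $A_0\cup\dots\cup A_{j-1}$ *candidates*. There are $q\ge n/6$ of them. Given the defender's move, the holder's expected payoff exceeds $v$ by at least the amount in Table 2.

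**Table 2.** Expected excess in one round of phase $j$.

| Defender's move | Excess is at least |
|---|---|
| In $U_1\cup U_2$ | $\varepsilon$ |
| In $A_0\cup\dots\cup A_{j-1}$ | $\varepsilon$ |
| A candidate outside $A_j$ | $1/3$ |
| In $A_j$ | $-1/3$ |

For the second row, a move $a\in A_i$ defeats at most six ladder moves, each of weight $6^i$, and it loses to $g_{i+1,a}$, of weight $6^{i+1}$. The ladder moves therefore contribute a nonnegative amount, and $h_1,h_2$ contribute $2/3$. The other rows are direct.

Condition on $A_0,\dots,A_{j-1}$ and on both players' random seeds. Earlier phases do not depend on $A_j$, so it remains a uniformly random set of six candidates. Until the first hit, the defender follows the fixed sequence that it would follow if every candidate lost to every move in play.

With probability at least $1/2$, the set $A_j$ misses the first $\lfloor q/12\rfloor$ distinct candidates in that sequence, or all of them if there are fewer. In that event, either the defender tries at least $\lfloor q/12\rfloor$ wrong candidates, or the phase runs its full length without a hit and the amounts in Table 2 sum to at least $n$. A phase has at most one hit. Its expected surprise is therefore at least

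$$\frac16\Big\lfloor\frac q{12}\Big\rfloor-\frac13\ge cn .$$

Summing over the $J\ge ck$ phases gives surprise at least $c\,nk$ on average over arsenals. Against each defender strategy, some arsenal achieves at least this average. ∎
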